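\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=20truemm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}

\title{The Limits of Trust among Imitating Sellers on a For-Profit Platform}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent We determine how much trust a reputation system can sustain among sellers who adapt by imitation, and when a for-profit platform will sustain it. We study a trust game in an infinite population, with noisy reviews of completed sales and Bayesian buyers who know the platform's policy. Sellers revise their type by linear payoff-biased imitation about once in $L$ periods, where $L$ is large, and enough of them start out good for trade to begin. Ratings may have any number of levels, depend on a seller's entire record, and vary over time. For a fixed commission $c$ below the benefit $r$ of good-faith trade, we prove that the smallest attainable long-run share of bad sellers is, within a constant factor,
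\[
L\left(\frac{1-r}{1-c}\right)^{DL},
\]
where $D$ is the Kullback--Leibler divergence between the reviews of bad and good sellers. Full disclosure attains this order, and so does a platform that maximizes its long-run average revenue. If the platform also chooses its commission, the share of bad sellers rises to order $1/L$. At the coexistence equilibrium of the memoryless model of Chiba-Okabe and Plotkin, we show that revenue averaged along the dynamics falls with the false-positive rate, which reverses the reported incentive to inflate ratings. Finally, with several grades of seller conduct, we find the exponential rate of the least revenue loss at which each grade acceptable to buyers can be upheld in a steady state. The platform favors the grade that is easiest to police, which can be nearly worthless to buyers.
\end{abstract}

\section{Introduction}

Trade among strangers often depends on an institution that keeps records of past conduct \cite{milgrom,tadelis}. Evolutionary models show how public reputations can keep cooperative types in a population \cite{radz,masuda}. But a record keeper that earns a commission on every sale has an apparent reason to conceal bad news. This raises two questions. How much trust could the best possible institution sustain? And how much of that trust is lost when the institution seeks profit?

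Chiba-Okabe and Plotkin \cite{cp} posed the second question in a trust game with Bayesian buyers and sellers who imitate successful peers. Their platform attaches a binary label to each seller, drawn afresh in every period. They concluded that the platform gains by mislabeling bad sellers, and that freedom to set the commission can restrain this behavior. They singled out binary, memoryless reputations as a simplification, since real platforms accumulate evidence over time. Removing it changes the problem. The accuracy of ratings is then produced by the market itself: ratings determine sales, sales generate reviews, and the resulting payoffs change the population being rated.

Several literatures treat parts of this feedback. Rating and information design have been studied for sellers who optimize their effort \cite{dellarocas,bk,ss}, often in the framework of Bayesian persuasion \cite{kg}. Other work lets quality change exogenously \cite{ks,bps}. In particular, when quality changes at rate $1/L$, Boursier, Perchet and Scarsini \cite{bps} obtain a tight worst-case loss of order $(\log L)/L$ per period for buyers who learn from reviews. Sequential tests have been used to support cooperation in repeated games \cite{capitaine}. The result closest in form to ours is due to Frick, Iijima and Ishii \cite{fii}: in a static contracting problem with abundant data, the principal approaches the first best at an exponential rate set by a Kullback--Leibler divergence. In our setting the institution can offer no contingent payments, and the frequency of misconduct evolves in response to its policy.

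In this study we answer both questions, up to constant factors, for arbitrary reputation systems and slowly revising sellers. Our main theorem gives a floor on the share of bad sellers that holds in every period under every policy, and it shows that full disclosure brings the market down to that floor. The floor is exponentially small in the number of periods between revisions. The relation between detection delay and false alarms behind it is classical \cite{shiryaev,lorden,lai}. The main new step is a Lyapunov function that combines the composition of the population with the evidence held by the platform. It controls policies that never settle into a steady state, such as those that alternate between building trust and exploiting it.

We then locate the platform's moral hazard. With two seller types and a fixed commission, maximizing long-run revenue costs at most a constant factor in the share of bad sellers. We trace the disagreement with \cite{cp} to the way revenue is evaluated at a discontinuity of the dynamics. A platform that chooses its commission, by contrast, gives up the exponential decay altogether. And when sellers have several grades of conduct, a platform choosing among steady states may uphold a low standard even though a high one would cost it almost nothing.

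\section{Model}

We use the trust game of \cite{cp}. There is an infinite population of sellers, each good ($G$) or bad ($B$). A sale by a good seller gives both parties $r\in(0,1)$. A sale by a bad seller gives the seller $1$ and the buyer $-1$. The seller pays a commission $c\in(0,r)$ on each sale. We omit the inactive type, which never earns more than an active one when $c<r$. Time is discrete. The share of bad sellers in period $t$ is $y_t$, and the share of good sellers is $\xi_t=1-y_t$.

The platform observes neither types nor changes of type. Each completed sale produces an independent review from a finite set, with distribution $P_G$ or $P_B$ according to the seller's current type. These distributions are distinct and have full support, and we write
\[
D\triangleq D(P_B\|P_G)=\sum_Y P_B(Y)\log\frac{P_B(Y)}{P_G(Y)} .
\]
A seller's \emph{record} lists its past signals, sales and reviews, together with any random draws the platform has made about it. A \emph{reputation system} is any rule that draws the displayed signal from a distribution depending on the date and the record. Signals and draws take values in arbitrary countable sets. This includes cumulative star ratings, deletion of reviews, random inflation, and policies that change over time. Under \emph{full disclosure}, the platform displays the record itself.

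In each period every seller meets one buyer. The buyer knows the model and the reputation system, sees the signal, and purchases if the expected payoff is positive but not if it is negative. Ties may be broken by any rule depending on the date and the signal. Let $a_G$ and $a_B$ be the fractions of good and bad sellers who make a sale. The two types earn $\pi_G=(r-c)a_G$ and $\pi_B=(1-c)a_B$, so that
\begin{equation}\label{eq:delta}
\Delta\triangleq\pi_G-\pi_B=(1-c)(\theta a_G-a_B),\qquad \theta\triangleq\frac{r-c}{1-c}.
\end{equation}

At the end of the period each seller, with probability $2/L$, picks a random peer. A seller of type $i$ adopts the peer's type $j$ with probability $\frac12[1+\sigma(\pi_j-\pi_i)]$, where $\sigma\in(0,1)$ is the strength of selection. This is the linearized comparison rule of \cite{cp}, applied to the expected payoffs of the two types. Writing $\mu\triangleq1/L$, we obtain the replicator equation in discrete time,
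\begin{equation}\label{eq:rep}
\xi_{t+1}-\xi_t=2\mu\sigma\,\xi_ty_t\,\Delta_t .
\end{equation}
When payoffs are equal, a seller redraws its type from the population once in $L$ periods on average. We take $L$ to be a large integer.

Records are initially empty, and we assume $0<y_0<r/(1+r)$. If $y_0$ exceeded this bound, no buyer would make a first purchase under any system. The platform's long-run revenue and the long-run share of bad sellers are
\[
\Pi\triangleq c\,\liminf_{T\to\infty}\frac1T\sum_{t<T}(\xi_ta_{G,t}+y_ta_{B,t}),
\qquad
\bar y\triangleq\limsup_{T\to\infty}\frac1T\sum_{t<T}y_t .
\]

\section{Results}

\subsection*{Long-Run Limit of Trust}

Define
\[
\varepsilon(c)\triangleq L\left(\frac{1-r}{1-c}\right)^{DL}=L(1-\theta)^{DL}.
\]
Theorems~\ref{thm:limit}--\ref{thm:free} hold for all $L\ge L_0$, where $L_0$ and the constant $C$ depend only on $r,\sigma,y_0,P_G$ and $P_B$. Neither depends on the commission or the reputation system.

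\begin{theorem}\label{thm:limit}
Let $c\in(0,r)$.
\begin{enumerate}
\item[(a)] Under every reputation system, $y_t\ge C^{-1}\min\{\varepsilon(c),L^{-1/2}\}$ for all $t$.
\item[(b)] If $\varepsilon(c)\le L^{-1/2}$, then under full disclosure $y_t\le C\varepsilon(c)$ for all $t\ge CL^3$.
\end{enumerate}
\end{theorem}

For any fixed $c$, the condition $\varepsilon(c)\le L^{-1/2}$ holds once $L$ is large. The two bounds then match, and the strength of selection affects only the constant.

The following heuristic explains the formula (see Methods for the proof). A seller who has just turned bad has a clean record, and the odds that such a seller is bad are about $y/L$. Each sale adds about $D$ to the log-odds, and buyers turn away when the odds reach $r$. The seller therefore trades for about $T=D^{-1}\log(L/y)$ periods. A fraction $1-e^{-T/L}$ of bad sellers turned bad less than $T$ periods ago. Selection is neutral when this fraction equals $\theta$, which gives $y=\varepsilon(c)$. If bad sellers become any rarer, so much evidence is needed to convince a buyer that cheating pays again.

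\subsection*{Platform Incentives}

\subsubsection*{Fixed commission fee}

A platform can always choose full disclosure. To describe a revenue-maximizing platform, it therefore suffices to describe all systems that earn at least as much.

\begin{theorem}\label{thm:fixed}
Under every reputation system and every commission $c\in(0,r)$,
\begin{equation}\label{eq:align}
\frac{1-r}{3}\,\bar y\;\le\;1-\frac{\Pi}{c}\;\le\;\frac{1+r}{r}\,\bar y .
\end{equation}
If $\varepsilon(c)\le L^{-1/2}$, every system that earns at least as much as full disclosure satisfies
\[
C^{-1}\varepsilon(c)\le\bar y\le C\varepsilon(c).
\]
\end{theorem}

A bad seller earns more per sale than a good one. Unless bad sellers are to take over the market, they must therefore be refused a fixed fraction of the time, and each refusal costs the platform a commission. Equation~\ref{eq:align} shows that no timing or concealment of information avoids this cost.

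\subsubsection*{Variable commission fee}

Let $c_L$ be the commission at which $\varepsilon(c_L)=1/L$, namely
\[
c_L\triangleq1-(1-r)L^{2/(DL)}=r-\frac{2(1-r)\log L}{DL}+O\!\left(\frac{\log^2L}{L^2}\right).
\]

\begin{theorem}\label{thm:free}
Suppose the platform chooses a constant commission $c\in(0,r)$ together with a reputation system. Every choice that earns at least as much as full disclosure at $c_L$ satisfies
\[
|c-c_L|\le\frac CL,\qquad \frac{1}{CL}\le\bar y\le\frac CL .
\]
\end{theorem}

Control of the fee thus turns an exponentially small share of bad sellers into one of order $1/L$. The ratings remain within a constant factor of the best possible at the chosen fee. The damage comes from the fee itself, which leaves good sellers a margin of order only $(\log L)/L$.

\subsubsection*{Memoryless binary ratings}

Theorem~\ref{thm:fixed} seems to conflict with the finding of \cite{cp} that revenue rises with the false-positive rate. The conflict is not due to memory. In their model, good and bad sellers receive the signal $\hat G$ with probabilities $\alpha$ and $\beta$ in each period, and otherwise receive $\hat B$. The two types coexist in equilibrium when $\alpha<1$ and $\beta<\theta\alpha$, at
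\[
\xi^*=\frac1{1+r\lambda},\qquad\lambda\triangleq\frac{1-\alpha}{1-\beta}.
\]

\begin{proposition}\label{prop:binary}
In the memoryless model, fix $\alpha<1$ and $\beta<\theta\alpha$, and let the shares follow Equation~\ref{eq:rep} under any tie-breaking rule. As $L\to\infty$, the long-run averages of platform revenue, buyer utility and the payoff of either seller type converge respectively to
\[
c\,\frac{1-\lambda}{1-\theta\lambda}\cdot\frac{1+\theta r\lambda}{1+r\lambda},
\qquad
r\,\frac{1-\lambda}{1+r\lambda},
\qquad
(r-c)\,\frac{1-\lambda}{1-\theta\lambda}.
\]
All three are strictly decreasing in $\lambda$, and hence in $\beta$.
\end{proposition}

At $\xi^*$ buyers are indifferent after seeing $\hat B$, and \cite{cp} evaluates revenue by letting them purchase with probability $1/2$. But that probability generally leaves $\pi_G\ne\pi_B$. The population stays near $\xi^*$ by mixing the behaviors on the two sides of it, in the proportions that equalize payoffs, just as a Filippov sliding solution does in continuous time \cite{filippov}. The supplement of \cite{cp} observes that revenue in a finite population depends on these proportions. Proposition~\ref{prop:binary} shows that the effect persists in an infinite population and changes the sign of the incentive. For example, take $r=0.85$, $c=0.72$ and $\alpha=0.6$, and raise $\beta$ from $0$ to $0.2$. The fair-coin formula rises from $0.521$ to $0.533$, whereas average revenue falls from $0.458$ to $0.394$. At a fixed commission, the platform, the buyers and the sellers rank all these systems in the same order.

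\subsection*{Social utility with several grades of conduct}

With two types, the only conduct that buyers accept is the best conduct. Now suppose there are types $1,\dots,n$. A sale by type $i$ gives the seller $u_i-c$ and the buyer $v_i$, where
\[
0<c<u_1<\dots<u_n\le1,\qquad v_1>\dots>v_J>0>v_{J+1}>\dots>v_n
\]
for some $1\le J<n$. The review distributions $P_1,\dots,P_n$ are distinct and have full support.

Here we restrict attention to \emph{steady states}. The platform uses a time-independent system that summarizes each record by a state in a countable set. The joint distribution of types and states is stationary, with type shares $x_i$, and buyers respond optimally. All types present earn the same payoff $(u_i-c)a_i$, and no absent type would earn more. Since payoffs are equal, imitation simply redraws a seller's type from $x$ with probability $\mu$ per period. The sale probability of a type that is present is therefore
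\begin{equation}\label{eq:ai}
a_i=\sum_{t\ge0}\mu(1-\mu)^t\,\mathbb P_i(\text{sale in period }t),
\end{equation}
where under $\mathbb P_i$ a seller starts from the stationary distribution of states and behaves as type $i$ from period $0$ on. We use the same formula for absent types.

A steady state \emph{upholds standard $j$} if $x_j>1/2$. Its revenue is $c(1-\ell)$, where $\ell\triangleq1-\sum_ix_ia_i$ is the volume of lost sales. For $j\le J$, define
\[
E_j\triangleq\min_{i>j}\;D(P_i\|P_j)\,\log\frac{u_i-c}{u_i-u_j}.
\]

\begin{theorem}\label{thm:grades}
Fix all parameters other than $L$, and let $L\to\infty$.
\begin{enumerate}
\item[(a)] Every steady state with sufficiently small $\ell$ upholds some standard $j\le J$, with $x_j=1-O(\ell)$ and buyer utility $v_j+O(\ell)$.
\item[(b)] For each $j\le J$, the infimum of $\ell$ over steady states that uphold $j$ is $e^{-(E_j+o(1))L}$.
\end{enumerate}
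Consequently, for large $L$, every steady state whose lost revenue is within a factor of two of the least possible upholds a standard that maximizes $E_j$ over $j\le J$.
\end{theorem}

Buyers' valuations enter this choice only through their signs. For example, let $c=0.3$, $u=(0.6,0.7,1)$ and $v=(0.6,0.01,-1)$, with binary reviews that are negative with probabilities $0.05$, $0.1$ and $0.6$. Then $E_1\approx0.029$ and $E_2\approx0.64$. The platform prefers the second standard, under which almost every seller trades and buyers receive about $0.01$. It could give buyers about $0.6$ at an exponentially small cost in revenue.

\section{Discussion}

In this model the limit of trust is set by the evidence $DL$ that a seller can generate between revisions, and by the ratio $(1-r)/(1-c)$ of the gain from cheating to a cheater's margin. No design of ratings improves on full disclosure by more than a constant factor. Selection among sellers also disciplines the institution, because bad sellers who are allowed to trade freely multiply until buyers withdraw. This does not mean that full disclosure maximizes revenue exactly. It means that any profitable departure from it leaves the order of the share of bad sellers unchanged.

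Institutional moral hazard remains in the choice of fee and the choice of standard. The second offers a different account of rating inflation. In the steady states constructed for Theorem~\ref{thm:grades}, almost every seller carries the good label and buyers are right to purchase, yet the label may certify conduct that they barely accept. An audit of how often the platform passes outright bad sellers would not reveal this loss.

Our assumptions limit these conclusions. The platform values long-run average revenue, and buyers know its policy, so we do not address impatient platforms or secret manipulation. The informativeness of reviews is given, whereas \cite{cp} also lets the platform buy accuracy. Sellers do not time their cheating to their records. The population is infinite and has no mutation; in a market with fewer than about $1/\varepsilon(c)$ sellers, extinction and re-entry of the bad type would matter. Finally, Theorem~\ref{thm:grades} compares steady states. We have not proved that those states are dynamically stable, or that time-varying policies cannot outperform them when there are more than two types.

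\section{Methods}

\subsection{Market Dynamics}

In the proofs of Theorems~\ref{thm:limit}--\ref{thm:free}, $C$ and the constants in $O(\cdot)$ depend only on $r,\sigma,y_0,P_G,P_B$ and may change from line to line, and $L$ is large in terms of these parameters. We drop the time index, mark the next period with a prime, and write $\varepsilon=\varepsilon(c)$. Note that $|\Delta|<1$ and $1-\theta\ge1-r$.

Buyers refuse only when purchasing has nonpositive expected payoff, and purchase only when it has nonnegative expected payoff. Summing over signals gives
\begin{equation}\label{eq:buyer}
r\xi(1-a_G)\le y(1-a_B),\qquad ya_B\le r\xi a_G .
\end{equation}
Let $z\triangleq y/\xi$. The first inequality implies $1-a_G\le z/r$. By Equation~\ref{eq:rep},
\begin{equation}\label{eq:z}
y'=y(1-2\mu\sigma\xi\Delta),\qquad\log(z'/z)=-2\mu\sigma\Delta+O(\mu^2).
\end{equation}

Let $g(h)$ and $b(h)$ be the masses of good and bad sellers with record $h$ at the start of a period. Both are positive for every record that occurs. Let $R\triangleq b/g$ be the odds that the seller is bad, and let $a(h)$ be the probability of a sale, which does not depend on the type given the record. A tilde marks quantities after trade and before imitation. A review $Y$ multiplies the odds by $P_B(Y)/P_G(Y)$, and the odds are unchanged if there is no sale. Hence, summing over records,
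\begin{equation}\label{eq:trade}
\sum\tilde g\tilde R^{s}=\sum gR^{s}\,[1-a+a\Lambda(s)],\qquad\Lambda(s)\triangleq\sum_YP_G(Y)^{1-s}P_B(Y)^{s}.
\end{equation}
Imitation turns a bad seller good with probability $p\triangleq\mu\xi(1+\sigma\Delta)$, and a good seller bad with probability $q\triangleq\mu y(1-\sigma\Delta)$. Thus
\begin{equation}\label{eq:imit}
b'=(1-p)\tilde b+q\tilde g,\qquad g'=(1-q)\tilde g+p\tilde b,\qquad R'=\frac{(1-p)\tilde R+q}{1-q+p\tilde R}.
\end{equation}

Set $\gamma\triangleq\mu/D$ and $k\triangleq1/(1-c)$, so that $1<k<1/(1-r)$. Define
\[
m\triangleq\frac1y\sum bR^{\gamma},\qquad\omega\triangleq(\mu y)^\gamma,\qquad Q\triangleq k-\sigma(m-\omega),\qquad W\triangleq zQ^2 .
\]
The moment $m$ measures the evidence held against bad sellers; it is of the kind that defines the R\'enyi divergence of order $1+\gamma$. The quantity $W$ is our Lyapunov function. Its drift is governed by
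\begin{equation}\label{eq:psi}
\psi\triangleq\omega-(1-\theta)=(1-\theta)\left[(y/\varepsilon)^\gamma-1\right].
\end{equation}

\begin{lemma}\label{lem:bounds}
Under any system, if $y\le1/2$ then
\[
z^\gamma\le m\le1+C\mu\log L,\qquad0\le m-\omega\le C\mu\log(L/y),\qquad\frac{1-\sigma}2\le Q\le k .
\]
In particular, $C^{-1}y\le W\le Cy$.
\end{lemma}

\begin{proof}
The mean of $1/R$ under the weights $b/y$ is $1/z$. Jensen's inequality gives $m\ge z^\gamma\ge\omega$. By Equation~\ref{eq:imit}, $g'\ge p(\tilde g+\tilde b)\ge pb'$, so $R'\le1/p$. Apply this to the preceding period, in which $\xi\ge1/3$, to get $R\le CL$. In period $0$ we have $R=z_0$. Hence $m\le(CL)^\gamma\le1+C\mu\log L$. The other bounds follow from $\omega\ge1-\gamma\log(L/y)$, $\omega>0$ and $k>1$.
\end{proof}

The next lemma says that, whatever the platform does, the sellers who turn bad start with odds of order at most $\mu y$, as measured by this moment.

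\begin{lemma}\label{lem:clean}
Under any system, if $y\le\mu^{1/2}$ then $\displaystyle\frac1\xi\sum\tilde g(\tilde R+q)^\gamma\le\omega+C\mu$.
\end{lemma}

\begin{proof}
Let $H\triangleq\sum gR^{1/3}=\sum b^{1/3}g^{2/3}$ and $\rho\triangleq\Lambda(1/3)<1$. In every period, H\"older's inequality and Equation~\ref{eq:buyer} give
\[
\sum(1-a)b^{1/3}g^{2/3}\le[y(1-a_B)]^{1/3}[\xi(1-a_G)]^{2/3}\le y/r .
\]
By Equation~\ref{eq:trade}, $\tilde H\le H$ and $\tilde H\le\rho H+y/r$. Subadditivity of powers and H\"older's inequality then give
\[
H'\le\sum\tilde b^{1/3}\big(\tilde g^{2/3}+\tilde b^{2/3}\big)+q^{1/3}\sum\tilde g^{1/3}g'^{\,2/3}\le\tilde H+y+q^{1/3}.
\]
So $H'\le\rho H+C\phi$, where $\phi\triangleq y+(\mu y)^{1/3}$. Since $\phi'\ge(1-2\mu)\phi$, we have $H'/\phi'\le\frac{1+\rho}2H/\phi+C$. Initially $H/\phi\le1/y_0$, and therefore $H\le C\phi$ in every period.

If $y\le\mu^{1/2}$, then $\phi\le2(\mu y)^{1/3}$, and so
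\[
\frac1\xi\sum\tilde g(\tilde R+q)^{1/3}\le\tilde H/\xi+q^{1/3}\le C(\mu y)^{1/3}.
\]
As $3\gamma\le1$, Jensen's inequality bounds the sum in the lemma by $(C\mu y)^\gamma\le\omega+C\mu$.
\end{proof}

\begin{lemma}\label{lem:drift}
\begin{enumerate}
\item[(a)] Under any system, if $y\le\mu^{1/2}$ then
\[
\log(W'/W)\ge-\frac{2\mu\sigma}Q\,(\psi+C\mu).
\]
\item[(b)] Under full disclosure, if $z\le r$ in the current and all earlier periods, and $\psi\ge0$, then
\[
\log(W'/W)\le-\frac{2\mu\sigma}Q\left(\frac{a_G\psi}2-C\mu\right).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases $y,y'\le1/2$, so Lemma~\ref{lem:bounds} applies in both periods. We follow $m$ through trade and imitation, and then compute the change in $W$.

\emph{Trade.} Let $m_0\triangleq y^{-1}\sum(1-a)bR^\gamma$ be the part of $m$ due to sellers who make no sale. Since $\Lambda(1+\gamma)=1+\mu+O(\mu^2)$, Equation~\ref{eq:trade} gives
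\begin{equation}\label{eq:mtilde}
\tilde m=m+\mu(m-m_0)+O(\mu^2).
\end{equation}
If $a_B<1$, the mean of $1/R$ under weights proportional to $(1-a)b$ is at most $1/r$, by Equation~\ref{eq:buyer}. Jensen's inequality then yields
\begin{equation}\label{eq:m0a}
m_0\ge(1-a_B)r^\gamma\ge1-a_B-C\mu ,
\end{equation}
which also holds trivially if $a_B=1$.

In case (b), all odds so far are at most $K\triangleq\max\{\max_YP_B(Y)/P_G(Y),\,2/(1-\sigma)\}$. This follows by induction from $R=z_0$. A sale occurs only if $R\le r$, so trade preserves the bound. Imitation preserves it because $R'$ lies between $\tilde R$ and $q/p$, and $q/p\le2/(1-\sigma)$. Hence in case (b)
\begin{equation}\label{eq:m0b}
m_0\le(1-a_B)K^\gamma\le1-a_B+C\mu .
\end{equation}

\emph{Imitation.} Let $\nu\triangleq q\xi/y'$ be the fraction of next period's bad sellers who have just turned bad. Then
\[
1-\nu=(1-p)y/y',\qquad\nu=\mu\xi(1-\sigma\Delta)+O(\mu^2).
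\]
In case (a), use $g'\ge(1-q)\tilde g$ and the inequality $(x+q)^{1+\gamma}\le x^{1+\gamma}+(1+\gamma)q(x+q)^\gamma$ to obtain
\[
y'm'\le(1-q)^{-\gamma}\sum\tilde g\,[(1-p)\tilde R+q]^{1+\gamma}
\le(1+C\mu^2)\Big[(1-p)y\tilde m+(1+\gamma)q\sum\tilde g(\tilde R+q)^\gamma\Big].
\]
By Lemma~\ref{lem:clean},
\begin{equation}\label{eq:ma}
m'\le(1-\nu)\tilde m+\nu\omega+C\mu^2 .
\end{equation}
In case (b), $\tilde R\le K$ implies $R'\ge(1-C\mu)\max\{\tilde R,q\}$. The good sellers who made no sale have mass $\xi(1-a_G)$ and odds $\tilde R\ge r$. Therefore
\[
y'm'=\sum[(1-p)\tilde b+q\tilde g]R'^{\,\gamma}\ge(1-C\mu^2)\Big[(1-p)y\tilde m+q\xi\big(a_Gq^\gamma+(1-a_G)r^\gamma\big)\Big].
\]
Since $q^\gamma\ge\omega-C\mu$ and $r^\gamma\ge1-C\mu$, this gives
\begin{equation}\label{eq:mb}
m'\ge(1-\nu)\tilde m+\nu\bar\omega-C\mu^2,\qquad\bar\omega\triangleq a_G\omega+1-a_G .
\end{equation}

\emph{The change in $W$.} For $\zeta\in[0,1]$ define
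\[
\Psi(\zeta)\triangleq\zeta-1+\theta a_G+\sigma\Delta(\omega-\zeta)+(m-\zeta)\,y\,(1-\sigma\Delta).
\]
Substituting $a_B=\theta a_G-k\Delta$ and $\xi=1-y$ verifies the identity
\[
m-1+a_B+\xi(1-\sigma\Delta)(\zeta-m)=\Psi(\zeta)-\Delta Q .
\]
Equations~\ref{eq:mtilde}--\ref{eq:mb} therefore give
\[
\text{(a)}\quad m'-m\le\mu[\Psi(\omega)-\Delta Q]+C\mu^2,\qquad
\text{(b)}\quad m'-m\ge\mu[\Psi(\bar\omega)-\Delta Q]-C\mu^2 .
\]
By Equation~\ref{eq:z}, $\omega'-\omega=O(\mu^2)$. Also $\Psi$ is bounded and $Q$ is bounded away from zero. In case (a) it follows that
\[
\log(Q'/Q)\ge\mu\sigma\Delta-\mu\sigma\Psi(\omega)/Q-C\mu^2,
\]
and in case (b) the opposite inequality holds with $\Psi(\bar\omega)$ and $+C\mu^2$. In $\log(W'/W)=\log(z'/z)+2\log(Q'/Q)$ the terms $\pm2\mu\sigma\Delta$ cancel, leaving
\[
\text{(a)}\quad\log\frac{W'}W\ge-\frac{2\mu\sigma}Q[\Psi(\omega)+C\mu],\qquad
\text{(b)}\quad\log\frac{W'}W\le-\frac{2\mu\sigma}Q[\Psi(\bar\omega)-C\mu].
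\]

It remains to compare $\Psi$ with $\psi$. In case (a), Lemma~\ref{lem:bounds} and $y\le\mu^{1/2}$ give
\[
\Psi(\omega)\le\psi+2y(m-\omega)\le\psi+C\mu y\log(L/y)\le\psi+C\mu .
\]
In case (b), let $\delta\triangleq1-\omega$, so that $0\le\delta\le\gamma\log(L/y)$ and $\theta=\psi+\delta$. Then
\[
\Psi(\bar\omega)=a_G\psi-\sigma\Delta(1-a_G)\delta+(m-\bar\omega)\,y\,(1-\sigma\Delta).
\]
Since $m-\bar\omega\ge z^\gamma-1\ge\gamma\log y$, the last term is at least $2\gamma y\log y\ge-C\mu$. For the middle term, use $\Delta\le\theta a_G=(\psi+\delta)a_G$ and $1-a_G\le2y/r$:
\[
\sigma\Delta(1-a_G)\delta\le C(a_G\psi\,y\delta+y\delta^2)\le Ca_G\psi\,\mu\log L+C\mu^2\log^2L\le\frac{a_G\psi}2+C\mu .
\]
Thus $\Psi(\bar\omega)\ge a_G\psi/2-C\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
(a) Let $A>1$ be a constant. If $y\le\varepsilon/A$ and $L$ is large, Equation~\ref{eq:psi} gives $\psi\le-\frac12(1-r)\gamma\log A$. By Lemma~\ref{lem:drift}(a), we can fix $A$ so that $W'\ge W$ whenever
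\[
y\le y_*\triangleq\min\{\varepsilon/A,\mu^{1/2}\}.
\]
We have $y_0>y_*$. Suppose $y_t\le y_*$, and let $s\ge1$ be the first period of the current run of periods with $y\le y_*$. Then $y_s\ge(1-2\mu)y_*$ and $W_t\ge W_s$. Lemma~\ref{lem:bounds} gives $y_t\ge y_*/C$.

(b) Let $\bar z\triangleq(z_0+r)/2<r$, and suppose $z_s\le\bar z$ for all $s\le t$. Then $a_G\ge1-\bar z/r>0$ in period $t$. If $y_t\ge A\varepsilon$, then $\psi\ge(1-r)\gamma\log A$, so for a large enough constant $A$, Lemma~\ref{lem:drift}(b) gives $W_{t+1}\le e^{-\mu^2}W_t$. If $y_t<A\varepsilon$, then Lemma~\ref{lem:bounds} gives $W_{t+1}\le C_1\varepsilon$ for a constant $C_1$. Since $W_0\le k^2z_0$, induction yields
\begin{equation}\label{eq:W}
W_{t+1}\le\max\{e^{-\mu^2(t+1)}k^2z_0,\;C_1\varepsilon\}\le k^2z_0 ,
\end{equation}
where the last step uses $\varepsilon\le L^{-1/2}$. If $z_{t+1}>\bar z$, Lemma~\ref{lem:bounds} would give $W_{t+1}\ge\bar z(k-C\mu\log L)^2>k^2z_0$. So $z$ never exceeds $\bar z$, and Equation~\ref{eq:W} holds for all $t$. Finally, $\varepsilon\ge(1-r)^{DL}$, so $e^{-\mu^2t}\le\varepsilon$ once $t\ge CL^3$. From then on $y_t\le CW_t\le C\varepsilon$.
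\end{proof}

\subsection{Platform Incentives}

Equations~\ref{eq:delta} and~\ref{eq:rep} telescope to a conservation law that holds under every system:
\begin{equation}\label{eq:cons}
\Big|\sum_{t<T}\xi_ty_t\,(\theta a_{G,t}-a_{B,t})\Big|=\frac{k\,|\xi_T-\xi_0|}{2\mu\sigma}\le CL\qquad\text{for all }T .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
The volume of lost sales in a period is $\ell=\xi(1-a_G)+y(1-a_B)$, and $1-\Pi/c$ is the limit superior of its time average. Equation~\ref{eq:buyer} gives $\ell\le(1+1/r)y$, which is the upper bound in Equation~\ref{eq:align}. It also gives
\[
y=y(1-a_B)+\xi ya_B+y\cdot ya_B\le\ell+2\xi y .
\]
By Equation~\ref{eq:cons} and $a_G\le1$,
\[
(1-\theta)\sum_{t<T}\xi y\le\sum_{t<T}\xi y(1-a_B)+CL\le\sum_{t<T}\ell+CL .
\]
Hence $\sum_{t<T}y\le\frac3{1-r}\sum_{t<T}\ell+CL$. Dividing by $T$ and letting $T\to\infty$ proves the lower bound.

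If $\varepsilon\le L^{-1/2}$, Theorem~\ref{thm:limit}(b) and Equation~\ref{eq:align} show that full disclosure has $1-\Pi/c\le C\varepsilon$. A system that earns at least as much satisfies the same inequality, so it has $\bar y\le C\varepsilon$. Theorem~\ref{thm:limit}(a) gives $\bar y\ge\varepsilon/C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Full disclosure at $c_L$ earns at least $c_L-C\mu$. Consider a choice that earns at least this much, and write $c=c_L+\eta\mu$. Since $\Pi\le c<r$, we have $-C\le\eta\le C\log L$, and in particular $c\ge r/2$. The derivative of $-\log(1-c)$ lies between $1$ and $1/(1-r)$, so
\[
\varepsilon(c)=\mu\left(\frac{1-c_L}{1-c}\right)^{DL}\ge C^{-1}\mu e^{D\eta}.
\]
Theorem~\ref{thm:limit}(a) and Equation~\ref{eq:align} now give
\[
C^{-1}\min\{\mu e^{D\eta},\mu^{1/2}\}\le\bar y\le C(c-\Pi)\le C\mu(\eta+C).
\]
The right side is $O(\mu\log L)$, so for large $L$ the minimum is attained by its first term. Then $e^{D\eta}\le C(\eta+C)$, which forces $\eta\le C$. Both claims follow.
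\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:binary}]
Here constants may also depend on $\alpha$, $\beta$ and $c$. Both $\xi_0$ and $\xi^*$ exceed $1/(1+r)$, and above this level buyers always purchase after $\hat G$. After $\hat B$ they refuse if $\xi<\xi^*$, which gives $\Delta=(1-c)(\theta\alpha-\beta)>0$. They purchase if $\xi>\xi^*$, which gives $\Delta=r-1<0$. Each step of Equation~\ref{eq:rep} has size at most $\mu$, so for large $L$ the share $\xi_t$ eventually stays within $\mu$ of $\xi^*$.

Only sellers labeled $\hat B$ are ever refused. So $1-a_G=\lambda(1-a_B)$ in every period, whatever the tie-breaking rule. By Equation~\ref{eq:cons}, any limit point $(\bar a_G,\bar a_B)$ of the time averages also satisfies $\bar a_B=\theta\bar a_G+O(\mu)$. Solving these two equations gives
\[
\bar a_G=\frac{1-\lambda}{1-\theta\lambda}+O(\mu).
\]
Substituting into $c(\xi a_G+ya_B)$, $r\xi a_G-ya_B$, $\pi_G$ and $\pi_B$ at $\xi=\xi^*$ yields the stated limits. Each fraction in them is positive and strictly decreasing in $\lambda\in(0,1)$, because $0<\theta<1$.
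\end{proof}

\subsection{Several Grades of Conduct}

We now prove Theorem~\ref{thm:grades}. Constants may depend on all parameters except $L$. Given a standard $j$ and a type $i>j$, write
\[
\theta_i\triangleq\frac{u_j-c}{u_i-c}<1,\qquad D_i\triangleq D(P_i\|P_j),\qquad\text{so that}\quad E_j=\min_{i>j}D_i\log\frac1{1-\theta_i}.
\]

\paragraph{Part (a).}
Let $j$ be a most frequent type, so $a_j\ge1-n\ell$. For small $\ell$, each type $i<j$ earns at most $u_i-c<(u_j-c)a_j$ and is therefore absent. Each type $i>j$ has $a_i\le\theta_i$, so $x_i\le\ell/(1-\theta_i)$. Hence $x_j=1-O(\ell)$, and buyer utility is $v_j+O(\ell)$. Buyer utility is nonnegative, so $j\le J$.

\paragraph{Part (b), lower bound.}
We use a change of measure, as in the lower bounds for change detection \cite{lai}. Suppose that, for some $E>E_j$ and arbitrarily large $L$, a steady state upholds $j$ with $\ell\le e^{-EL}$. Let $i$ attain the minimum in $E_j$, and choose $\tau$ and $E'$ with $E_j<D_i\tau<E'<E$. Let $N_t$ be the event of no sale in period $t$. Since $1-a_j\le2\ell$, Equation~\ref{eq:ai} gives $\mathbb P_j(N_t)\le CL\ell$ for all $t\le\tau L$.

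Consider the history up to the purchase decision in period $t$. The log-likelihood ratio of $\mathbb P_i$ to $\mathbb P_j$ on this history is the sum of $\log(P_i(Y)/P_j(Y))$ over at most $t$ reviews. Under $\mathbb P_i$ these reviews are an initial segment of an i.i.d.\ sequence with law $P_i$. By the strong law of large numbers, with probability $1-o(1)$ all partial sums of length at most $\tau L$ are below $E'L$. Thus, uniformly in $t\le\tau L$,
\[
\mathbb P_i(N_t)\le o(1)+e^{E'L}\,\mathbb P_j(N_t)=o(1).
\]
Equation~\ref{eq:ai} gives $a_i\ge1-e^{-\tau}-o(1)$. But $D_i\tau>E_j$ means that $1-e^{-\tau}>\theta_i$. So type $i$ would earn more than type $j$, a contradiction.

\paragraph{Part (b), construction.}
Fix $0<E<E'<E_j$. For each $i>j$ choose $\tau_i$ with $D_i\tau_i>E'$ and $1-e^{-\tau_i}<\theta_i$. Set $x_n=e^{-EL}$ and $x_j=1-x_n$. The small population of type $n$ serves to make the bad label credible. The platform remembers the last $2L^2$ periods and applies the following rules, the first of which is a windowed form of Page's test \cite{page,lai}.
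\begin{itemize}
\item An \emph{alarm} sounds at the end of a period if, for some $i>j$ and some $l\le L^2$, the reviews of the last $l$ periods satisfy $\sum\log(P_i(Y)/P_j(Y))\ge E'L$. A seller is \emph{flagged} if an alarm sounded in the last $L^2$ periods.
\item Each period is independently an \emph{audit} with probability $L^{-1/4}$. The seller's \emph{diagnosis} is a maximum-likelihood type, computed from the reviews in audits during the last $\lceil\sqrt L\rceil$ periods.
\item Outside audits, a flagged seller is labeled $\hat B$ if its diagnosis is neither $j$ nor $n$, and is labeled $\hat B$ with probability $\kappa$ if its diagnosis is $n$. In all other cases the label is $\hat G$.
\end{itemize}

Suppose for now that buyers purchase exactly after $\hat G$, and that types are redrawn from $x$ with probability $\mu$ per period. Types and states then form a finite Markov chain. From anywhere it can reach one fixed state, in which the type is $j$ and all remembered periods are audits with the same given review. So its stationary distribution is unique and continuous in $\kappa\in[0,1]$, and each $a_i$ is continuous in $\kappa$. The estimates below are uniform in $\kappa$.

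Condition on a seller's sequence of types. If its type was $i$ throughout the last $\lceil\sqrt L\rceil$ periods, Markov's inequality applied to the square root of the likelihood ratio bounds the probability of a wrong diagnosis by
\begin{equation}\label{eq:diag}
\sum_{i'\ne i}\Big(1-L^{-1/4}+L^{-1/4}\sum_Y\sqrt{P_i(Y)P_{i'}(Y)}\Big)^{\sqrt L}\le ne^{-L^{1/4}/C}.
\end{equation}
Let $\mathcal A$ be the event that the seller has type $n$ now or had it in a remembered period. Its stationary probability is at most $(1+2L^2\mu)x_n\le3Lx_n$. Conditional on the complement of $\mathcal A$, each likelihood ratio used for the current flag has mean one. The probability of being flagged outside $\mathcal A$ is therefore at most $nL^4e^{-E'L}=o(x_n)$. Hence a seller is flagged with probability at most $4Lx_n$, and
\begin{equation}\label{eq:loss}
\ell\le4Le^{-EL},\qquad a_j\to1 .
\end{equation}

We next check the sellers' payoffs. Types $i<j$ earn less than type $j$, by Equation~\ref{eq:loss}. Let $i>j$ and $\tau_iL\le t\le L^2$. A seller that is unflagged in both period $0$ and period $t$ was unflagged in between, so it sold in every period and set off no alarm. Its first $\lceil\tau_iL\rceil$ reviews then had log-likelihood ratio below $E'L$, which has probability $o(1)$ under $\mathbb P_i$. Being flagged in period $0$ also has probability $o(1)$. So with probability $1-o(1)$, uniformly in $t$, the seller is flagged, correctly diagnosed and not audited in period $t$. For $j<i<n$, Equation~\ref{eq:ai} gives
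\[
a_i\le1-e^{-\tau_i}+o(1)<\theta_ia_j ,
\]
so these types earn less than type $j$. The same inequality holds for $i=n$ when $\kappa=1$. When $\kappa=0$, Equation~\ref{eq:diag} gives $a_n\to1$. By continuity, some $\kappa$ gives $a_n=\theta_na_j$. We fix this value, at which the two types present earn the same payoff.

Finally we check the buyers' decisions. The mass of type $n$ labeled $\hat B$ is at least $(1-\theta_n)x_n$. A seller of type $j$ labeled $\hat B$ belongs to one of three groups:
\begin{itemize}
\item those flagged outside $\mathcal A$, with mass $o(x_n)$;
\item those who switched from $n$ to $j$ in the last $\lceil\sqrt L\rceil$ periods, with mass at most $\lceil\sqrt L\rceil\mu x_n=o(x_n)$;
\item those in $\mathcal A$ who had type $j$ throughout these periods and are misdiagnosed, with mass at most $3Lx_n\cdot ne^{-L^{1/4}/C}=o(x_n)$.
\end{itemize}
So the posterior after $\hat B$ concentrates on type $n$, and the posterior after $\hat G$ concentrates on type $j$. Since $v_n<0<v_j$, the assumed purchase decisions are optimal for large $L$. We have constructed a steady state that upholds $j$ and satisfies Equation~\ref{eq:loss}. Letting $E$ approach $E_j$ completes part (b).

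The last assertion of the theorem follows. A steady state within a factor of two of the least loss has $\ell\le e^{-(\max_jE_j-o(1))L}$. By (a) it upholds some standard $j\le J$, and by (b) that standard maximizes $E_j$ once $L$ is large. \qed

\end{document}
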